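# Dimension-Free Tree Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier described by $k$ axis-parallel boxes can be rewritten as a decision tree, at the cost of cutting the boxes into pieces. Ehrenfeucht and Haussler showed in 1989 that $\exp(O(\log^2k\,\log d))$ leaves suffice for $d$ binary features, while the best lower bound is $\exp(\Omega(\log^2k))$. We close this gap. If the two classes are unions of $a$ and $b$ boxes, a greedy algorithm builds an exact tree with at most $\exp(\log(4a)\log(4b))$ leaves, for any number of binary or ordered features. The exponent is optimal up to a constant factor for all $a,b\ge16$. Similarly, every partition into $k$ boxes is refined by a tree with $\exp(\frac12\log^2(4k))$ leaves. The same method converts a forest of $s$-leaf trees that has constant margin everywhere into one tree with $\exp(O(\log^3s))$ leaves, improving the previous bound $\exp(O(\log^4s\,\log^3d))$.

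## 1 Introduction

Let $f$ be a classifier on $d$ ordered features. One way to describe $f$ is by a set of rules, each of which assigns a label to an axis-parallel box. The boxes cover the input space, and they may overlap where their labels agree. A decision tree is the special case in which the boxes come from recursive splitting. Other rule sets need not admit any split that leaves all their boxes intact, so a tree for $f$ may have many more leaves than $f$ has rules. We call the problem of bounding this increase *tree refinement*.

The answer determines how much is lost by restricting a learner to trees. It enters the analysis of learning from random examples (Ehrenfeucht and Haussler, 1989) and the risk bounds for optimal regression trees (Chatterjee and Goswami, 2021). The same question arises when a forest is replaced by a single equivalent tree (Vidal and Schiffer, 2020). For $k$ rules in unrestricted dimension, the logarithm of the worst-case tree size has been known only to lie between the orders $\log^2k$ and $\log^3k$.

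We show that $\log^2k$ is the correct order. We treat three descriptions of $f$, namely rule sets, partitions and forests, with one splitting procedure, which is defined in Section 3. Section 4 gives the upper bounds, the lower bounds, and an oracle inequality for penalized trees. The proofs are in the appendix.

## 2 Tree Refinement

We take $\mathcal X=\{1,\ldots,m\}^d$. Real features reduce to this case, since finitely many boxes involve finitely many thresholds, and our bounds on tree size do not depend on $m$. A *box* is a product of nonempty intervals. It is *pure* if $f$ is constant on it. A *tree* recursively splits $\mathcal X$ by tests $x_j\le t$, and $\operatorname{size}(f)$ is the least number of leaves in a tree whose leaf cells are all pure. When $m=2$, boxes are subcubes, and a binary rule set is a pair of DNF formulas for $f$ and its negation. Logarithms are natural.

We review three earlier approaches before describing ours.

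**Geometric Constructions.** Hershberger, Suri and Tóth (2005) refine a partition into $k$ boxes by a tree with $O(k^{(d+1)/3})$ leaves, for fixed $d\ge3$. Chatterjee and Goswami (2021) apply this to regression. The exponent grows with $d$, so the bound is suited to low dimensions.

**Short Rules.** For $m=2$, Ehrenfeucht and Haussler (1989) prove
$$\log\operatorname{size}(f)=O(\log^2k\,\log d).\tag{2.1}$$
Some rule has uniform measure at least $1/k$, so it fixes at most $\log_2k$ variables. Setting one of them eliminates a $1/\log_2k$ fraction of the rules with the opposite label. The other branch may eliminate almost nothing, which is the source of the factor $\log d$. One can assume $d\le k^2$, so (2.1) is $O(\log^3k)$.

Jukna et al. (1999) give functions with $\log\operatorname{size}(f)=\Omega(\log^2k)$; see also Jukna (2012, Chapter 14). For partitions, Filmus et al. (2024) obtain the bounds $O(\log^3k)$ and $(\log k)^{2-\epsilon}$ in the language of hitting formulas. To our knowledge both gaps have remained open. Fredman and Khachiyan (1996) also use short rules, and they test duality of monotone formulas in time $k^{o(\log k)}$. Their faster recursion does not produce a tree for $f$.

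**Sensitive Blocks.** A forest with constant margin is essentially a bounded-error randomized decision tree. For depth, Nisan (1991) uses minimal sensitive blocks to prove $D(g)=O(R(g)^3)$, where $D$ and $R$ are the deterministic and randomized query complexities. For size, Chattopadhyay et al. (2023) prove $\log\operatorname{size}(f)=O(\log^4s\,\log^3d)$ when $m=2$ and the randomized tree has $s$ leaves.

**Priced Splits.** We assign each halfspace a price equal to the progress made by entering it, and we look for a split whose two prices satisfy Kraft's inequality. If there is none, the prices define a product distribution under which every pure box is very small. This is impossible when few pure boxes cover the space. Replacing the uniform measure by this adapted measure is what removes the dimension.

## 3 Priced Splitting

### 3.1 Boxes and Facets

A *halfspace* is a set $\{x_j\le t\}$ or $\{x_j>t\}$. A halfspace $H$ *cuts* a box $A$ if both $A\cap H$ and $A\cap H^c$ are nonempty.

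Let $B=\prod_j[l_j,r_j]$ be a box inside $A$. Its *facets*, denoted $F_A(B)$, are those halfspaces among $\{x_j\le r_j\}$ and $\{x_j>l_j-1\}$ that cut $A$. Disjoint boxes have disjoint intervals in some coordinate. Hence, for boxes $B,B'\subseteq A$,
$$B\cap B'=\emptyset\quad\Longrightarrow\quad B'\cap H=\emptyset\ \text{ for some }H\in F_A(B).\tag{3.1}$$

### 3.2 Potentials and Prices

**Definition 3.1.** A *potential* is a function $\phi\ge0$ on boxes such that $\phi(A')\le\phi(A)$ whenever $A'\subseteq A$. The *price* of a halfspace $H$ cutting $A$, and that of a box $B\subseteq A$, are
$$c_A(H)=\phi(A)-\phi(A\cap H),\qquad c_A(B)=\sum_{H\in F_A(B)}c_A(H).$$

**Definition 3.2.** The split of $A$ by $H$ is *admissible* if
$$e^{-c_A(H)}+e^{-c_A(H^c)}\le1.\tag{3.2}$$

This way of accounting for unbalanced splits is that of the asymmetric Prover–Delayer game of Beyersdorff, Galesi and Lauria (2013). Our main tool describes what happens when (3.2) cannot be met.

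**Lemma 3.1.** *If $A$ has no admissible split, there is a product probability distribution $p$ on $A$ such that $p(B)\le e^{-c_A(B)}$ for every box $B\subseteq A$.*

### 3.3 Greedy Partitioning

> **Algorithm 3.1: Greedy Priced Splitting**
>
> **Input:** a classifier $f$ and a potential $\phi$.
>
> 1. Begin with the single cell $\mathcal X$.
> 2. While some leaf cell $A$ is impure, split it by a cutting halfspace $H$ that minimizes $e^{\phi(A\cap H)}+e^{\phi(A\cap H^c)}$.
>
> **Output:** the resulting tree.

Suppose that every impure box has an admissible split. Then the sum of $e^\phi$ over the leaves never increases. Each leaf contributes at least one to this sum, so the number of leaves $|T|$ in the output satisfies
$$\log|T|\le\phi(\mathcal X).\tag{3.3}$$

## 4 Theoretical Properties

We begin with rule sets, and allow the rules to carry weights.

**Assumption 4.1.** There is a finite family of pure boxes $B$, called rules, with weights $w_B>0$ such that $\sum_{B\ni x}w_B\ge1$ for all $x\in\mathcal X$. The total weight is $k=\sum_Bw_B$.

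An ordinary rule set has $w_B=1$, and then $k$ is the number of rules.

**Theorem 4.1.** *Under Assumption 4.1, the following hold for all $d$ and $m$.*

*(i) If $f$ takes exactly two labels, whose rules have total weights $a$ and $b$, then*
$$\log\operatorname{size}(f)\le\log(4a)\,\log(4b).$$

*(ii) For any set of labels, $\log\operatorname{size}(f)\le2\log^2(2k)$.*

*(iii) Every partition of $\mathcal X$ into $k$ boxes is refined by a tree $T$ with $\log|T|\le\frac12\log^2(4k)$.*

*In each case Algorithm 3.1 attains the bound, with a potential that is evaluated in one pass over the rules.*

The next theorem shows that the exponent cannot be lowered.

**Theorem 4.2.** *(i) For all integers $a,b\ge16$ there is a Boolean function $f$ whose two classes are unions of at most $a$ and at most $b$ subcubes, and*
$$\log\operatorname{size}(f)\ge\tfrac1{34}\log a\,\log b.$$

*(ii) For infinitely many $k$ there are a Boolean function $f$, constant on the cells of a partition into at most $k$ subcubes, and an input distribution under which every tree with error at most $1/4$ has $\exp((\log k)^{2-o(1)})$ leaves or more.*

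Thus the worst-case value of $\log\operatorname{size}(f)$ is $\Theta(\log a\,\log b)$. For $a=b$, the order of the bound in part (i) is due to Jukna et al. (1999). Part (ii) is a consequence of a separation of Ambainis, Kokainis and Kothari (2016), which Filmus et al. (2024) use in the same way for exact trees. We include it to show that the exponent 2 persists for partitions, even when approximation is allowed.

We turn next to forests, using the margin of Breiman (2001).

**Assumption 4.2.** There are a random labeled tree $T$ with $\mathbb E|T|\le s$ and a number $\gamma\in(0,1]$ such that, for every $x\in\mathcal X$ and every label $\ell\ne f(x)$,
$$\mathbb P\big(T(x)=f(x)\big)-\mathbb P\big(T(x)=\ell\big)\ge\gamma.$$

**Theorem 4.3.** *Under Assumption 4.2,*
$$\log\operatorname{size}(f)\le2\gamma^{-3}\log^3(es).$$

Note that the bound does not involve the number of trees, features or labels. A randomized tree with error $1/3$ has margin $1/3$, so the bound $O(\log^4s\,\log^3d)$ of Chattopadhyay et al. (2023) improves to $54\log^3(es)$. Unlike Theorem 4.1, this result uses a potential that we do not know how to evaluate efficiently.

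Theorem 4.3 also contains Nisan's inequality. Lemma A.1 with $W=2$ turns any Boolean function $g$ into a function $f$ with $\operatorname{size}(f)\ge2^{D(g)}$ and $s\le16^{R(g)}$. Any exponent below 3 in Theorem 4.3 would therefore improve $D(g)=O(R(g)^3)$.

Finally, we record a consequence for estimation, using penalized trees as in Scott and Nowak (2006). Given $n$ i.i.d. observations on $\mathcal X\times\{0,1\}$, let $\operatorname{err}$ and $\widehat{\operatorname{err}}$ be the true and empirical error rates. For $\delta\in(0,1)$, let $\widehat T$ minimize $\widehat{\operatorname{err}}(T)+\operatorname{pen}(T)$, where
$$\operatorname{pen}(T)=\sqrt{\frac{|T|\log(16dm)+\log(2/\delta)}{2n}}.$$

**Corollary 4.4.** *With probability at least $1-\delta$, for every $k$ and every binary classifier $f$ described by $k$ rules,*
$$\operatorname{err}(\widehat T)-\operatorname{err}(f)\le\sqrt{\frac{2e^{\log^2(2k)}\log(16dm)+2\log(2/\delta)}{n}}.$$

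## 5 Conclusions

The worst-case size of a decision tree for a classifier with $k$ rules is $k^{\Theta(\log k)}$, and a greedy algorithm attains this bound in every dimension. The argument rests on one alternative: either some split satisfies Kraft's inequality, or a product measure makes all pure boxes small. It also gives a dimension-free cubic bound for forests. We have not determined whether the exponent 3 is optimal for forests, or whether the $o(1)$ term in the lower bound for partitions can be removed.

## Appendix A: Proofs of Technical Results

### A.1 Proof of Lemma 3.1

Write $c=c_A$. Fix a coordinate $j$, and let $[l^*,r^*]$ be the $j$-th interval of $A$. Define
$$G_j(t)=e^{-c(\{x_j\le t\})}\quad(l^*\le t<r^*),\qquad G_j(l^*-1)=0,\qquad G_j(r^*)=1.$$
Since $\phi$ is monotone, $G_j$ is nondecreasing with values in $[0,1]$. It is therefore the distribution function of a probability $p_j$ on $[l^*,r^*]$. Since no split is admissible,
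$$1-G_j(t)\le e^{-c(\{x_j>t\})}\qquad(l^*\le t<r^*).$$
For an interval $[l,r]\subseteq[l^*,r^*]$ we have
$$p_j([l,r])=G_j(r)-G_j(l-1)\le G_j(r)\,\big(1-G_j(l-1)\big).$$
The two factors correspond to the halfspaces $\{x_j\le r\}$ and $\{x_j>l-1\}$. A factor is at most $e^{-c(H)}$ if its halfspace $H$ cuts $A$, and it equals one otherwise. Multiplying over $j$ proves the claim for $p=p_1\times\cdots\times p_d$. ∎

### A.2 Proof of Theorem 4.1

Call a rule *live* in $A$ if it meets $A$. In each case we define $\phi$ on impure boxes and set $\phi=0$ on pure boxes. Monotonicity holds because shrinking a box can only remove live rules.

By (3.3), it suffices to show that every impure $A$ has an admissible split. Suppose that one does not. Integrating the covering inequality of Assumption 4.1 against the distribution in Lemma 3.1 gives
$$1\le\sum_{B\text{ live}}w_B\,p(B\cap A)\le\sum_{B\text{ live}}w_B\,e^{-c_A(B\cap A)}.\tag{A.1}$$
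We show in each case that the right side is less than one.

**Case (i): two labels.** Let $a(A)$ and $b(A)$ be the live weights of the two labels. Both are at least one when $A$ is impure. Set
$$\phi(A)=uv,\qquad u=\log(4a(A)),\quad v=\log(4b(A)).$$
For $H$ cutting $A$, let $\alpha=\alpha(H)$ and $\beta=\beta(H)$ be the fractions of these two weights that are no longer live in $A\cap H$. Then
$$\phi(A\cap H)\le(u-\alpha)(v-\beta).$$
If $A\cap H$ is impure, this follows from $\log(1-t)\le-t$. If it is pure, it follows from $u,v>1$. Using $\alpha\beta\le(\alpha+\beta)/2$, we get
$$c_A(H)\ge\alpha v+\beta u-\alpha\beta\ge\alpha\,(v-\tfrac12)+\beta\,(u-\tfrac12).$$

A live rule $B$ with the first label is disjoint from every rule with the second. By (3.1), the values $\beta(H)$ sum to at least one over the facets of $B\cap A$. Hence $c_A(B\cap A)\ge u-\frac12$. Likewise, live rules with the second label have price at least $v-\frac12$. The right side of (A.1) is thus at most
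$$a(A)\frac{\sqrt e}{4a(A)}+b(A)\frac{\sqrt e}{4b(A)}=\frac{\sqrt e}2<1.$$

**Case (ii): any labels.** We count pairs with different labels, as Golovin, Krause and Ray (2010) do for hypotheses in active learning. Let $P(A)$ be the sum of $w_Bw_{B'}$ over unordered pairs of live rules with different labels. For impure $A$ we have $1\le P(A)\le k^2/2$. Set
$$\phi(A)=\log(2k)\,\big(1+\log P(A)\big)\le2\log^2(2k).$$
Let $\pi(H)=1-P(A\cap H)/P(A)$. Then $c_A(H)\ge\pi(H)\log(2k)$, whether or not $A\cap H$ is pure.

A live rule $B$ is disjoint from at least one member of each counted pair. By (3.1), the values $\pi(H)$ sum to at least one over the facets of $B\cap A$. So $c_A(B\cap A)\ge\log(2k)$, and the right side of (A.1) is at most $1/2$.

**Case (iii): partitions.** Give each box its own label and weight one. Let $r\ge2$ be the number of live boxes, and set $\phi(A)=u^2/2$ with $u=\log(4r)$. If a fraction $\alpha$ of the live boxes miss $A\cap H$, then as in the first case
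$$c_A(H)\ge\tfrac12\big(u^2-(u-\alpha)^2\big)\ge\alpha\,(u-\tfrac12).$$
Each live box is disjoint from the other $r-1$. Therefore
$$c_A(B\cap A)\ge\Big(1-\frac1r\Big)\Big(u-\frac12\Big)>\Big(1-\frac1r\Big)\log(2r)\ge\log r,$$
where the last step uses $2^{r-1}\ge r$. The right side of (A.1) is again less than one. ∎

### A.3 Proof of Theorem 4.2

Both parts convert depth into size by substituting a small function for each variable. This is a standard device; see, for example, Urquhart (2011). For $W\ge2$, let
$$G_W(u,v)=(u_1\wedge\cdots\wedge u_W)\vee(v_1\wedge\cdots\wedge v_W).$$
Write $g\circ G_W$ for the result of replacing each variable of $g$ by a copy of $G_W$ on new variables.

**Lemma A.1.** *For every Boolean function $g$, $\operatorname{size}(g\circ G_W)\ge W^{D(g)}$.*

*Proof.* Fix an adversary that keeps $g$ nonconstant while fewer than $D(g)$ of its variables have been queried. For each copy $i$, draw $r_i$ independently and uniformly from $\{1,\ldots,W\}$. Walk down a tree for $g\circ G_W$, answering the queries to copy $i$ as follows.

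The first $r_i-1$ answers are 1 and the next is 0. This falsifies one conjunction, and the other still has an unread variable. Later answers are 1, except at the last unread variable of the surviving conjunction. That variable determines the value of the copy, and we give it the adversary's answer for the $i$-th variable of $g$. We then call the copy *decided*.

An undecided copy can still take either value, so at least $D(g)$ copies are decided when a leaf is reached. The path to the leaf identifies these copies. It also identifies their values $r_i$, from the position of the first 0. Each leaf is therefore reached with probability at most $W^{-D(g)}$. ∎

**Part (i).** By symmetry assume $a\le b$. Let $g_0$ be a single variable, and let $g_{h+1}=(g_h\wedge g_h)\vee(g_h\wedge g_h)$ on disjoint sets of variables. Then $D(g_h)=4^h$. Indeed, on each query the adversary finds the largest subformula that the query completes, and gives it the value that leaves its parent undetermined.

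The two classes of $g_h\circ G_W$ are covered by $a_h$ and $b_h$ subcubes, where
$$a_0=2,\quad b_0=W^2,\qquad a_{h+1}=2a_h^2,\quad b_{h+1}=4b_h^2.$$
With $M=2^h$, this gives $a_h\le4^M$ and $b_h\le(2W)^{2M}$.

Take $M$ to be the largest power of two with $16^M\le a$, so that $M>\log a/(2\log16)$. Put $t=b^{1/(2M)}\ge4$ and $W=\lfloor t/2\rfloor\ge t^{1/3}$. Then $a_h\le a$ and $b_h\le b$, and Lemma A.1 gives
$$\log\operatorname{size}(g_h\circ G_W)\ge M^2\log W\ge\frac{M\log b}6\ge\frac{\log a\,\log b}{34}.$$

**Part (ii).** We use the following theorem of Ambainis, Kokainis and Kothari (2016). For arbitrarily large $u$, there is a total Boolean function $g$ with two properties:

- Its domain is partitioned into pure subcubes that each fix at most $u$ variables.
- Its randomized query complexity with error $1/3$ is $R\ge u^{2-o(1)}$.

Obtain $f$ by replacing each variable $z_i$ of $g$ with $x_i\oplus x_i'$. The domain of $f$ is partitioned into pure subcubes that each fix at most $2u$ variables. By volume, there are at most $k=4^u$ of them.

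By the minimax theorem, there is a distribution of $z$ under which every tree of depth less than $R$ has error above $1/3$. Given $z$, draw $(x,x')$ uniformly subject to $x\oplus x'=z$. Let $T$ have error at most $1/4$ for $f$ under this distribution.

We simulate $T$ with queries to $z$. The first bit read from a pair is answered at random, and the second is answered by querying $z_i$. The simulation stops if it needs an $R$-th query. For any $z$, a leaf that fixes $R$ complete pairs has probability at most $2^{-R}$. The error of the simulation is thus at most $1/4+|T|2^{-R}$. This must exceed $1/3$, so $|T|>2^R/12$. ∎

### A.4 Proof of Theorem 4.3

We may assume that the forest consists of finitely many trees, each with positive probability. Let $B_T(x)$ be the leaf cell of $T$ that contains $x$. We use only the inequality $\mathbb E\log|T|\le\log s$ and the property
$$f(x)\ne f(y)\quad\Longrightarrow\quad\mathbb P\big(y\notin B_T(x)\big)\ge\gamma.\tag{A.2}$$
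To verify (A.2), let $\psi_T(z)=I(T(z)=f(x))-I(T(z)=f(y))$. The difference $\psi_T(x)-\psi_T(y)$ has mean at least $2\gamma$. It is at most 2, and it vanishes when $x$ and $y$ share a leaf.

The leaves of the forest need not be pure, so we replace the count of live rules by an entropy. Suppose that each tree $T$ assigns a symbol $\sigma_T(\xi)$ to each element $\xi$ of a finite set. For a nonempty subset $U$, define
$$h(U)=\max_{\mu\text{ on }U}\ \mathbb E_T\operatorname{Ent}\big(\sigma_T(\xi)\big),\qquad\xi\sim\mu,$$
where $\operatorname{Ent}$ is the Shannon entropy for fixed $T$. Set $h(\emptyset)=-1$.

**Lemma A.2.** *Let $\mu$ attain $h(U)$, and draw $\xi\sim\mu$ independently of $T$. For every $U'\subseteq U$,*
$$h(U)-h(U')\ge\mathbb P\big(\sigma_T(\xi)\notin\sigma_T(U')\big).$$

*Proof.* The claim is immediate for empty $U'$. Let $q_T$ be the law of $\sigma_T(\xi)$. We first derive the usual optimality condition for channel capacity (Gallager, 1968):
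$$\mathbb E_T\log\frac1{q_T(\sigma_T(\zeta))}\le h(U)\qquad\text{for all }\zeta\in U.\tag{A.3}$$
Let $q_T^\epsilon$ be the law of the symbol under $(1-\epsilon)\mu+\epsilon\delta_\zeta$. By maximality,
$$h(U)\ge(1-\epsilon)\,\mathbb E\log\frac1{q_T^\epsilon(\sigma_T(\xi))}+\epsilon\,\mathbb E_T\log\frac1{q_T^\epsilon(\sigma_T(\zeta))}.$$
The first expectation is at least $h(U)$ by Gibbs' inequality. So the second is at most $h(U)$, and (A.3) follows as $\epsilon\to0$.

For nonempty $U'$, put $r_T=q_T(\sigma_T(U'))$, which is positive by (A.3). Then $q_T/r_T$ is a distribution on $\sigma_T(U')$. For any random element $\zeta$ of $U'$ that is independent of $T$, Gibbs' inequality and (A.3) give
$$\mathbb E_T\operatorname{Ent}(\sigma_T(\zeta))\le\mathbb E\log\frac{r_T}{q_T(\sigma_T(\zeta))}\le h(U)+\mathbb E\log r_T\le h(U)-\mathbb E(1-r_T).$$
Maximizing over the law of $\zeta$ proves the lemma. ∎

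The remaining two steps parallel the depth arguments of Nisan (1991) and Beals et al. (2001). The first finds a cheap pure box from minimal label changes. The second shows that every pure box makes progress.

**Lemma A.3.** *For any potential, a box $A$ with no admissible split contains a pure box $C$ with*
$$c_A(C)\le\gamma^{-2}\log s\,\log(es).$$

*Proof.* Write $c=c_A$, and let $p$ be given by Lemma 3.1. For each $T$,
$$\mathbb E_{x\sim p}\,c(B_T(x)\cap A)\le\mathbb E_{x\sim p}\log\frac1{p(B_T(x)\cap A)}\le\log|T|.$$
We can therefore fix $x\in A$ such that
$$\sum_H\lambda_H\,c(H)\le\log s,\qquad\text{where }\lambda_H=\mathbb P\big(H\in F_A(B_T(x)\cap A)\big).\tag{A.4}$$
Throughout this proof, $H$ ranges over the halfspaces that cut $A$ and contain $x$.

Write $z\preceq y$ if each $z_j$ lies between $x_j$ and $y_j$, endpoints included. Let $U_0$ be the set of $\preceq$-minimal elements of $\{y\in A:f(y)\ne f(x)\}$. A box that contains $x$ and $y$ contains every $z\preceq y$. So a box inside $A$ that contains $x$ and avoids $U_0$ is pure.

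We exclude $U_0$ one halfspace at a time. Use the symbols $\sigma_T(y)=B_T(y)$, for which $h(U_0)\le\log s$. Given a nonempty set $U_i\subseteq U_0$, let $\mu$ attain $h(U_i)$. A point of $A$ outside $B_T(x)$ lies outside some facet of $B_T(x)\cap A$. Hence (A.2) gives
$$\sum_H\lambda_H\,\mu(H^c)\ge\gamma.$$
Comparing this with (A.4), we find a halfspace $H_i$ such that
$$\mu(H_i^c)>0\qquad\text{and}\qquad\gamma\,c(H_i)\le\mu(H_i^c)\log s.\tag{A.5}$$
Set $U_{i+1}=U_i\cap H_i$, which is strictly smaller than $U_i$.

Consider any $y\in U_i\setminus H_i$, and let $j$ be the coordinate tested by $H_i$. Move $y_j$ one step toward $x_j$, and call the result $y'$. Minimality of $y$ gives $f(y')=f(x)\ne f(y)$. By (A.2), $y'\notin B_T(y)$ with probability at least $\gamma$. On that event, the $j$-th interval of $B_T(y)$ extends no further than $y_j$ in the direction of $x_j$. So $B_T(y)$ is disjoint from $H_i$, and it is not the symbol of any point of $U_{i+1}$. Lemma A.2 now gives
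$$h(U_i)-h(U_{i+1})\ge\gamma\,\mu(H_i^c).\tag{A.6}$$

Continue until the set is empty. Combining (A.5) and (A.6) and summing over $i$, we obtain
$$\gamma^2\sum_ic(H_i)\le\big(h(U_0)+1\big)\log s\le\log(es)\,\log s.$$
The box $C=A\cap\bigcap_iH_i$ contains $x$ and avoids $U_0$, so it is pure. Its facets are among the $H_i$, which proves the bound. ∎

We now choose the potential. Let $U(A)$ be the set of pairs $(y,z)\in A\times A$ with $f(y)\ne f(z)$. Use the symbols $\sigma_T(y,z)=(B_T(y),B_T(z))$, and define
$$\phi(A)=L\,\big(1+h(U(A))\big),\qquad L=\gamma^{-3}\log^2(es).$$
This function is nonnegative and monotone, and
$$\phi(\mathcal X)\le L(1+2\log s)\le2\gamma^{-3}\log^3(es).$$

Let $A$ be impure, and let $C\subseteq A$ be any pure box. Each pair in $U(A)$ has a member, say $y$, whose label differs from that of $C$. Let $y^*$ be the coordinatewise nearest point of $C$ to $y$. Any box that contains $y$ and meets $C$ also contains $y^*$. By (A.2), the cell $B_T(y)$ is therefore disjoint from $C$ with probability at least $\gamma$.

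On that event, (3.1) provides a facet $H\in F_A(C)$ such that $B_T(y)$ misses $A\cap H$. The symbol of the pair then lies outside $\sigma_T(U(A\cap H))$. Draw the pair $\xi$ from a distribution attaining $h(U(A))$. Lemma A.2 and the union bound give
$$c_A(C)\ge L\sum_{H\in F_A(C)}\mathbb P\Big(\sigma_T(\xi)\notin\sigma_T\big(U(A\cap H)\big)\Big)\ge L\gamma>\gamma^{-2}\log s\,\log(es).$$
This holds for every pure $C\subseteq A$, so $A$ has an admissible split by Lemma A.3. The theorem follows from (3.3). ∎

### A.5 Proof of Corollary 4.4

There are at most $(8dm)^t$ labeled trees with $t$ leaves. By Hoeffding's inequality, each violates $|\widehat{\operatorname{err}}(T)-\operatorname{err}(T)|\le\operatorname{pen}(T)$ with probability at most $\delta(16dm)^{-t}$. So with probability at least $1-\delta$ there is no violation, and then
$$\operatorname{err}(\widehat T)\le\operatorname{err}(T)+2\operatorname{pen}(T)\qquad\text{for all }T.$$
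Take $T$ to be a smallest tree for $f$. If $f$ is constant, it has one leaf. Otherwise apply Theorem 4.1(i), noting that $a+b=k$ implies $\log(4a)\log(4b)\le\log^2(2k)$. ∎
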